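# Mining Frequent Connected Patterns in Graphs of Bounded Tree-width in Incremental Polynomial Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequent connected subgraphs and induced subgraphs of graphs of bounded tree-width can be listed in incremental polynomial time, although the corresponding matching problems are NP-complete. The known algorithms store every pattern they find and may therefore need exponential space. We prove that polynomial space suffices. For every fixed tree-width bound $k$ and every fixed $\varepsilon>0$, a deterministic algorithm lists the frequent connected patterns of a database of size $n$ without repetition in space $n^{O(1)}$, and prints the first $i$ of them within time $i^{2+\varepsilon}n^{O(1)}$. This holds for subgraph isomorphism, homeomorphism, minor embedding, and their induced versions. The core is a polynomial space matching algorithm with running time $c(H)^{1+\varepsilon}n^{O(1)}$, where $c(H)$ is the number of non-isomorphic connected induced subgraphs of the pattern $H$. For induced subgraph isomorphism, the exponent of $c(H)$ cannot be brought below 1 under the Set Cover Conjecture, and the degree of the space bound must depend on $k$ under a conjecture of Pilipczuk and Wrochna.

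## 1 Introduction

Frequent graph mining algorithms fall into two families (see [20] for a survey). Levelwise algorithms keep the patterns already found and use them to evaluate new candidates. Depth-first algorithms, such as gSpan [21], need to remember only one branch of the search. A depth-first algorithm that saves memory in this way must decide the frequency of each candidate from scratch. This is efficient when matching takes polynomial time, for instance when both the tree-width and the degree are bounded [17]. Without the degree bound, subgraph isomorphism and induced subgraph isomorphism are NP-complete already for tree-width 2 [17].

Horváth and Ramon [11] discovered that frequent connected subgraphs of graphs of bounded tree-width can nevertheless be listed in incremental polynomial time. Horváth, Otaki, and Ramon [10] proved the same for induced subgraphs. Both algorithms avoid the hardness of matching by looking up partial solutions that were stored with earlier patterns. Their memory thus grows with the output, which can be exponential in the database. This raises the question whether memory is the reason that mining can be easier than matching.

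We show that it is not. *For transaction graphs of bounded tree-width, frequent connected patterns can be listed in incremental polynomial time using space polynomial in the database alone* (Theorem 3). To our knowledge, no earlier algorithm for this class combines polynomial space even with output polynomial time. The algorithm takes the matching operator as a parameter, as proposed in the conclusion of [10], and it covers all six operators named there.

The main work is in the matching algorithm. A pattern $H$ is frequent only if its $c(H)$ distinct connected induced subgraphs are frequent, so we can afford time polynomial in $c(H)$. Dynamic programming over isomorphism types meets this time bound, but its tables are too large. Algebraic methods such as those of [8, 13] avoid large tables, but take time exponential in the number of vertices of $H$, even when $c(H)$ is small. We combine the two methods by a structural result: one can delete few vertices from $H$ so that every remaining component has only polynomially many connected induced subgraphs. Small tables then recognize the components one at a time. Inclusion–exclusion checks that each type of component occurs the right number of times, and the number of its terms is close to $c(H)$ at worst.

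Several ingredients are known. Identifying isomorphic partial solutions is the idea behind [10, 11], and it is also used in [3]. Polynomial time matching and parsing for graphs that break into few components are due to Matoušek and Thomas [17], Hajiaghayi and Nishimura [9], and Lautemann [14]. Replacing tables by coefficient extraction follows Karp [13] and Lokshtanov and Nederlof [15]. Our search tree is an instance of reverse search [1] and canonical augmentation [18], built on the refinement operator of [10]. The new parts are the decomposition governed by $c(H)$ and the matching and mining bounds derived from it.

Section 2 fixes the notation. Section 3 proves two conditional lower bounds and gives a generic depth-first algorithm with three sufficient conditions for its efficiency. Sections 4 and 5 establish these conditions for bounded tree-width. Section 6 lists open problems.

## 2 Preliminaries

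**Graphs.** Graphs are finite, simple, and undirected, and a function $\lambda$ labels their vertices and edges. Isomorphisms preserve labels, and a *type* is an isomorphism class. Connected graphs are non-empty. For any graph $F$, we write $c(F)$ for the number of types of connected induced subgraphs of $F$. For $U\subseteq V(F)$, $N(U)$ is the set of vertices outside $U$ that have a neighbor in $U$. We put $[w]=\{1,\dots,w\}$.

**Pattern matching operators.** A *model* of $H$ in $G$ consists of a subgraph $G'$ of $G$, a partition of $V(G')$ into *branch sets* $Z_v$ ($v\in V(H)$) that are connected in $G'$, and one *principal* vertex in each branch set. We require the following.

- The principal vertex of $Z_v$ has the label of $v$.
- Distinct $u,v$ are adjacent in $H$ iff an edge of $G'$ joins $Z_u$ and $Z_v$. In that case one such edge has the label of $uv$.

Any model is a *minor embedding*. A model is a *subgraph isomorphism* if all vertices of $G'$ are principal. It is a *homeomorphism* if all non-principal vertices have degree 2 in $G'$ and at most one edge of $G'$ joins any two branch sets. In the last case $G'$ is a subdivision of $H$, apart from cycles that hang at single principal vertices and can be discarded. The *induced* version of each notion requires $G'$ to be an induced subgraph of $G$.

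We call these the *six standard operators*. On unlabeled graphs they have their usual meaning. We write $H\preccurlyeq G$ if $H$ matches $G$ under the operator at hand.

**Tree-width.** Tree-decompositions are rooted, and $X_z$ is the bag of node $z$. Every node is a descendant of itself, and $V_z$ is the union of the bags of the descendants of $z$. In a *nice* tree-decomposition, the root and the leaves have empty bags. Each inner node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with the same bag, and each edge is introduced exactly once. We use the following facts for fixed $k\ge1$.

- **(T1)** In polynomial time one can test whether $\mathrm{tw}(F)\le k$ and, if so, compute a nice tree-decomposition of width at most $k$ [2, 6].
- **(T2)** Graphs of tree-width at most $k$ have *codes*, computable in polynomial time, that are equal exactly for isomorphic graphs [16]. Labels are handled by the usual gadgets.
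- **(T3)** A graph with $h\ge2$ vertices and tree-width at most $k$ has at most $kh$ edges and at least two vertices of degree at most $k$. Both claims follow by passing to a chordal supergraph with clique number at most $k+1$.

**Listing algorithms.** An algorithm runs in *incremental polynomial time* if the time until its next output, or until termination, is polynomial in the size of the input and of the output produced so far [12]. The output is write-only and does not count as space. *Polynomial space* always means polynomial in the input alone.

## 3 Frequent Pattern Mining with Limited Space

We study the following problem for a graph class $\mathcal G$ and an isomorphism-invariant matching operator $\preccurlyeq$.

**The Frequent Connected Pattern Mining (FCPM) Problem:** *Given* a multiset $DB$ of graphs from $\mathcal G$ and an integer $t>0$, *list* the set $\mathcal O$ of types of connected graphs $H$ such that $H\preccurlyeq G$ for at least $t$ members $G$ of $DB$. Each type must be printed exactly once.

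Throughout, $n$ is the size of the input. We first record two limits on what can be achieved. They rest on the following hypotheses.

- **(SC)** There is no $\varepsilon>0$ for which Set Cover with $u$ elements and $m$ sets can be solved in time $2^{(1-\varepsilon)u}(u+m)^{O(1)}$. This follows from the Set Cover Conjecture [5].
- **(LCS)** There is no computable $f$ for which Longest Common Subsequence for $\kappa$ strings can be solved in time $n^{f(\kappa)}$ and space $f(\kappa)n^{O(1)}$. This is conjectured by Pilipczuk and Wrochna [19].

**Theorem 1.** *Let $\preccurlyeq$ be induced subgraph isomorphism.*

*(i) Under (SC), there is no $\varepsilon>0$ for which $H\preccurlyeq G$ can be decided in time $c(H)^{1-\varepsilon}n^{O(1)}$, even if $H$ is a star and $\mathrm{tw}(G)\le2$.*

*(ii) Under (LCS), no algorithm solves the FCPM problem for all tree-width bounds $k$ in time $(n+|\mathcal O|)^{f(k)}$ and space $f(k)n^{d}$, with $f$ computable and $d$ independent of $k$.*

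*Proof.* In both constructions all edges have the same label.

(i) Suppose we ask whether $s\le m$ of the sets $S_1,\dots,S_m$ cover $[u]$. For each $S_j$, take a star whose center is labeled $0$ and whose leaves are labeled by the elements of $S_j$. Obtain $G$ by adding one vertex with a new label, adjacent to all other vertices. Then $\mathrm{tw}(G)\le2$. Let $H$ be the star whose center has the new label, with leaves labeled $1,\dots,u$ and $m-s$ further leaves labeled $0$.

An induced copy of $H$ selects the centers of $m-s$ stars and must find all elements of $[u]$ in the other $s$ stars. So it exists iff a cover exists. Since $c(H)\le2^u(m+1)+u+1$, the claim follows.

(ii) Suppose we ask whether $s_1,\dots,s_\kappa$ have a common subsequence of length $m$, where $1\le m\le|s_1|$. Spell each letter as an opening bracket, $\ell$ bits, and a closing bracket. For a string $s$, let $P(s)$ be the path whose vertex labels spell the letters of $s$, with a spacer symbol before each letter and at the end. The graph $H$ consists of a center and $\kappa$ legs, where leg $i$ is $P(s_i)$ followed by an end marker.

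The graph $G$ has a center and $\kappa$ *lanes*. Lane $i$ consists of $m$ gadgets followed by an end marker. A gadget is a sequence of layers in which consecutive layers are completely joined. The first layer is an opening bracket, each of the next $\ell$ layers has a $0$-vertex and a $1$-vertex, and the last layer is a closing bracket. There are $m+1$ gaps between the center, the gadgets, and the end marker. We bridge each gap by parallel paths, one copy of $P(s')$ for every substring $s'$ of $s_i$, including the empty one. All labels in leg $i$ and lane $i$ are tagged with $i$, and the two centers share a label of their own. Finally, we join vertices with different bits that lie in corresponding layers of different lanes. Sweeping all lanes in parallel shows that $\mathrm{tw}(G)=O(\kappa)$.

An induced copy of $H$ maps leg $i$ to a path from the center to the end of lane $i$. This path spells one letter of $s_i$ in each gadget, in order. The edges between lanes force all legs to spell the same letters. Conversely, a common subsequence of length $m$ yields an induced copy of $H$.

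For $DB=\{G,H\}$ and $t=2$ we have $|\mathcal O|\le c(H)\le|V(H)|^\kappa+|V(H)|^2$. It suffices to watch the output for a pattern with $|V(H)|$ vertices. An algorithm as in the statement would therefore refute (LCS). □

### 3.1 A Generic Depth-First Mining Algorithm

We begin with a counting lemma that is used three times. An *$s$-marked subgraph* of $H$ is an induced subgraph $H[X]$ together with a sequence of $s\ge1$ distinct vertices of $X$ that meets every component of $H[X]$. Isomorphisms of marked subgraphs must respect these sequences.

**Lemma 1.** *A connected graph $H$ with $h$ vertices has at most $c(H)h^{3s}$ types of $s$-marked subgraphs.*

*Proof.* The case $h=1$ is trivial, so let $h\ge2$. Start with $X^*=X$. While $H[X^*]$ is disconnected, take a shortest path of $H$ among all paths joining two of its components, and add the interior $v_1,\dots,v_\ell$ of this path to $X^*$. By minimality, the interior avoids the previous $X^*$. Moreover, no $v_j$ with $1<j<\ell$ has a neighbor in the previous $X^*$. Such a neighbor would lie in a different component from one of the two ends and would give a shorter path.

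There are at most $s-1$ rounds. Let $R$ consist of the vertices $v_1$ and $v_\ell$ of all rounds. No edge joins $X$ to $X^*\setminus(X\cup R)$. Hence $X$ is the union of the components of $H[X^*\setminus R]$ that contain a mark.

The marked type is thus determined by the type of the connected graph $H[X^*]$ and by the positions of the marks and of $R$ in it. There are at most $c(H)$, $h^s$, and $h^{2s-2}+1\le h^{2s}$ choices, respectively. □

Next we arrange the connected graphs of tree-width at most $k$ with labels from $DB$ in a tree. Such a graph $H$ with at least two vertices has a vertex $v$ of degree at most $k$ for which $H-v$ is connected. To see this, apply (T3) to a block that contains at most one cut vertex. The *parent* of $H$ is the graph of least code among these graphs $H-v$. The parent of a one-vertex graph is the empty graph $\bot$.

The *children* of a graph $P\neq\bot$ can be computed in polynomial time. Add a vertex with between $1$ and $k$ neighbors in all possible ways. Keep the results that have tree-width at most $k$ and parent isomorphic to $P$, one for each code. This procedure is deterministic, so a type has the same representation whenever the search reaches it.

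A plain depth-first search might meet an expensive candidate before it has printed enough patterns. Algorithm 1 therefore repeats the search with a doubling time limit. Let $\tau(H)\ge1$ be the number of steps that a fixed deterministic frequency test takes on $H$. These step counts also reveal whether a pattern was printed in an earlier phase.

**Algorithm 1** Depth-first FCPM

```
Require: database DB and integer t > 0
Ensure:  all frequent connected patterns

 1: for j := 0, 1, 2, ... do                        // phase j
 2:    complete := true;  SEARCH(⊥, 0)
 3:    if complete then stop

 4: procedure SEARCH(P, T)
 5:    forall children H of P do
 6:       run the frequency test on H for at most 2^j steps
 7:       if the test has not halted then complete := false
 8:       else if H is frequent then
 9:          T' := max(T, τ(H))
10:          if T' > 2^(j-1) then print H
11:          SEARCH(H, T')
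```

**Theorem 2.** *Let $k\ge1$ and $\alpha>0$ be constants. Suppose that the following conditions hold for all $G\in\mathcal G$ and all connected $H$.*

*(i) If $H\preccurlyeq G$, then $H'\preccurlyeq G$ for every connected induced subgraph $H'$ of $H$.*

*(ii) If $H\preccurlyeq G$, then $\mathrm{tw}(H)\le k$, $|V(H)|\le|V(G)|$, and $H$ uses only labels of $G$.*

*(iii) For $\mathrm{tw}(H)\le k$, a deterministic algorithm decides $H\preccurlyeq G$ in polynomial space and in time $c(H)^\alpha$ times a polynomial.*

*Then Algorithm 1 solves the FCPM problem in polynomial space. At any moment at which $i$ patterns have been printed, the elapsed time is at most $(i+1)^{1+\alpha}n^{O(1)}$.*

*Proof.* The frequency test applies (iii) to each transaction graph. Say that $H$ is *visited* if SEARCH is called on it. By (i) and (ii), every frequent pattern occurs in the tree, and all its ancestors other than $\bot$ are frequent. Let $T(H)$ be the maximum of $\tau$ on the path to $H$. A frequent pattern $H$ is visited in phase $j$ iff $T(H)\le2^j$, and it is printed only in the first such phase. A complete phase visits all of $\mathcal O$. Thus the output is correct and has no repetitions.

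Candidates have at most $n+1$ vertices, so $\tau(H)\le2^{O(n)}$. Hence the algorithm stops after $O(n)$ phases, and its counters have $O(n)$ bits. The recursion has depth at most $n+1$ and stores polynomially many bits per level. The space is therefore polynomial.

Let $N_j$ be the number of patterns printed by the end of phase $j$. We claim that every incomplete phase $j$ aborts the test of some $H$ with
$$c(H)\le1+2^kn^{3k}N_j. \tag{1}$$
Suppose first that some frequent pattern is not visited, and let $H$ be one with fewest vertices. All its proper connected induced subgraphs are visited. Its parent is visited as well, so its test is aborted, and $c(H)\le N_j+1$.

Otherwise $N_j=|\mathcal O|$. Let $H$ be any candidate whose test is aborted. If $H$ has one vertex, (1) is clear. If not, its parent $P=H-v$ is frequent, so $c(P)\le N_j$. Consider a connected induced subgraph of $H$ that contains $v$ and a non-empty set $Z$ of neighbors of $v$, and no other neighbor. Its type is determined by $Z$ and the type of a $|Z|$-marked subgraph of $P$. All other connected induced subgraphs lie in $P$ or consist of $v$ alone. As $v$ has degree at most $k$, Lemma 1 gives (1).

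By (1) and (iii), an incomplete phase $j$ satisfies $2^j<\tau(H)\le(N_j+1)^\alpha n^{O(1)}$. Now consider a moment in phase $j$ at which $i$ patterns have been printed. If $j\ge1$, then phase $j-1$ was incomplete and $N_{j-1}\le i$. So in every case $2^j\le(i+1)^\alpha n^{O(1)}$. Each phase so far has visited at most $i$ patterns and has thus started at most $(i+1)n^{O(1)}$ tests. Summing over the doubling time limits proves the bound. □

## 4 Mining Graphs of Bounded Tree-width

We can now state the main result.

**Theorem 3.** *Fix $k\ge1$, $\varepsilon>0$, and one of the six standard operators. For transaction graphs of tree-width at most $k$, the FCPM problem can be solved deterministically in incremental polynomial time and polynomial space. At any moment at which $i$ patterns have been printed, the elapsed time is at most $(i+1)^{2+\varepsilon}n^{O(1)}$. The degrees of the polynomials in $n$ depend on $k$ and $\varepsilon$.*

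We verify the conditions of Theorem 2. For (i), delete from a model the branch sets of the vertices outside $H'$. For homeomorphisms, also delete the remaining interior vertices of the paths that led to them. Only vertices are deleted, so an induced model stays induced. Condition (ii) holds because taking minors does not increase tree-width.

It remains to prove (iii) with $\alpha=1+\varepsilon$. Section 4.1 turns the transaction graph and the operator into a grammar, and Section 4.2 decomposes the pattern. Section 5 combines the two.

### 4.1 Graph Grammars

We use a variant of hyperedge replacement grammars (see [4]). A *$w$-graph* is a graph in which each vertex may also have, for each *port* $i\in[w]$, one labeled *dangling edge* to port $i$. A dangling edge waits for an endpoint that has not been created yet.

We build $w$-graphs from the empty graph $\bot$ by disjoint union $\oplus$ and by operations $\mathrm{new}_{i,a,\eta}$. Here $i$ is a port, $a$ is a label, and $\eta$ is a partial map from $[w]\setminus\{i\}$ to labels. The operation creates a vertex $v$ labeled $a$. The vertex $v$ *absorbs* all dangling edges to port $i$, that is, they become ordinary edges to $v$ with the same labels. It also receives a dangling edge labeled $\eta(j)$ to each port $j\in\operatorname{dom}\eta$.

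A *grammar $\Gamma$ of width $w$* has a start symbol and finitely many rules of the forms
$$A\to\bot,\qquad A\to A',\qquad A\to A'\oplus A'',\qquad A\to\mathrm{new}_{i,a,\eta}(A').$$
Its language $L(\Gamma)$ consists of the types of the graphs without dangling edges that can be derived from the start symbol.

**Theorem 4.** *Fix $k$ and a standard operator. From a graph $G$ with $\mathrm{tw}(G)\le k$, one can compute in polynomial time a grammar $\Gamma$ of width $k+1$ such that $H\in L(\Gamma)$ iff $H\preccurlyeq G$.*

*Proof.* The grammar guesses a model along a nice tree-decomposition of $G$, and it names the branch sets by colors from $[k+1]$. A nonterminal consists of a node $z$ and the following data:

- a partial coloring of $X_z$, whose colored vertices are those in $G'$;
- a partition of the colored vertices into *fragments*, recording which of them are already connected inside their branch set;
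- the current degree in $G'$ of each colored vertex, capped at 3;
- an *entry*, either blank or a label of $G$, for each color and each pair of colors present in the bag.

There are polynomially many nonterminals, and the start symbol belongs to the root. We describe the rules from the children to the parent.

LEAF. The rule produces $\bot$.

INTRODUCE VERTEX. The vertex stays uncolored, or it receives any color, degree 0, and a fragment of its own.

INTRODUCE EDGE. Nothing happens unless both ends are colored. In that case the edge is kept, except that non-induced operators may skip it. A kept edge raises the degrees of its ends. If they have the same color, their fragments are merged. Otherwise the label of the edge is *offered* to the entry of the color pair.

JOIN. The two colorings must agree, and the rule applies $\oplus$. Overlapping fragments are merged and degrees are added. The non-blank entries of both children are offered to the initially blank entries of the parent.

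FORGET. Nothing happens for an uncolored vertex. A vertex $v$ of color $i$ may be declared principal, which offers its label to the entry of $i$. If color $i$ remains in the bag, then the fragment of $v$ must contain another vertex. Otherwise the entry of $i$ must hold a label $a$. The rule then applies $\mathrm{new}_{i,a,\eta}$, where $\eta(j)$ is the entry of $\{i,j\}$ if that is not blank, and it erases all entries involving $i$.

An offer fills a blank entry. A second offer to a color is forbidden. A second offer to a pair is forbidden for homeomorphisms, and for the other operators either label may be retained. For homeomorphisms, a colored vertex forgotten as non-principal must have degree 2. For subgraph isomorphisms, every colored vertex must be principal.

Given a derivation, define the branch sets as the classes of the equivalence generated by having the same color in a common bag. The nodes whose bags meet a class form a subtree. The forget node just above this subtree creates one pattern vertex for the class. Every other vertex of the class is, when forgotten, connected to a vertex of the class that is forgotten later. So the class is connected, and its entry ensures that it has exactly one principal vertex. All kept edges between two classes are offered before the first of the two pattern vertices is created. The resulting dangling edge is absorbed by the second one, whose color stays in the bag until then. Thus the derivation describes a model of the derived graph, of the required kind.

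Conversely, take a model. The bags meeting a branch set form a subtree, and each bag meets at most $k+1$ branch sets. Coloring greedily from the root down gives different colors to branch sets that meet a common bag. Make all choices according to the model. Suppose that $v$ is forgotten while its branch set still meets the bag. Then a shortest path in the branch set from $v$ to the bag uses only edges introduced below, so the fragment condition holds. The other conditions are immediate, and we obtain a derivation of $H$. □

### 4.2 Splitting the Pattern

For $U\subseteq V(H)$, let $H\langle U\rangle$ be the graph $H[U]$ in which each vertex $v$ has the extended label
$$\bigl(\lambda(v),\ \{(u,\lambda(uv)) : u\notin U,\ uv\in E(H)\}\bigr).$$
Each vertex thus remembers its outside neighbors by name. The following theorem is the combinatorial core of the paper.

**Theorem 5.** *For all $k\ge1$ and $\delta>0$ there is a constant $a$ with the following property. Given a connected graph $H$ with $h\ge2$ vertices and $\mathrm{tw}(H)\le k$, one can compute in polynomial time a set $B\subseteq V(H)$ such that*

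*(i) every vertex outside $B$ has at most $2(k+1)$ neighbors in $B$,*

*(ii) $c(H\langle V(H)\setminus B\rangle)\le h^{a+1}$, and*

*(iii) $h^{|B|}\le h^{3(k+1)}c(H)^\delta$.*

The idea is to cut off a part of $H$ as soon as it has more than $h^a$ types of connected induced subgraphs. Choices in different parts are almost independent, so there are few parts unless $c(H)$ is large. To recognize such parts we need a simple lemma.

**Lemma 2.** *Let $\mathrm{tw}(F)\le k$. For any $\theta$, one can list the types of connected induced subgraphs of $F$, or find that $c(F)>\theta$, in time polynomial in the size of $F$ and in $\min(\theta,c(F))$.*

*Proof.* Start with the components of $F$. From each stored graph delete one vertex in all ways that leave it connected, and store the results whose codes are new. Stop when nothing new appears or more than $\theta$ graphs are stored. Every connected induced subgraph can be grown to its component one adjacent vertex at a time, so no type is missed. □

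*Proof of Theorem 5.* Put $a=9k+12+\lceil6(k+1)/\delta\rceil$. We process a nice tree-decomposition of $H$ from the leaves up and *select* some of its nodes. For a node $z$, let
$$U_z=V_z\setminus\Bigl(X_z\cup\bigcup_yV_y\Bigr),$$
where $y$ ranges over the selected proper descendants of $z$. Call $z$ *rich* if $c(H\langle U_z\rangle)>h^a$. Select $z$ if it is rich, if it has two children that both have a selected descendant, or if it is the root. The second rule is the familiar closure under least common ancestors (see, e.g., [7]). Let $B$ be the union of the bags of the selected nodes and of their children. By Lemma 2, this takes polynomial time.

By the second rule, the subtree of any node contains at most one topmost selected node. We also have
$$N(U_z)\subseteq X_z\cup\bigcup_yX_y, \tag{2}$$
where $y$ now ranges over the topmost selected proper descendants of $z$. Indeed, a vertex of $U_z$ occurs only in bags below $z$ and outside the subtrees of these nodes $y$. A neighbor outside $U_z$ shares such a bag, and it lies in $X_z$ or in some $V_y$. In the latter case it occurs both inside and outside the subtree of $y$, so it lies in $X_y$. The right side of (2) has at most three bags, and at most two if $z$ is not selected.

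*Claims (i) and (ii).* Let $v\notin B$. Take the lowest selected ancestor of the topmost node whose bag contains $v$, and let $y$ be its child in the direction of that node. Then $y$ is not selected, $X_y\subseteq B$, and $v\in U_y$. The vertices of $U_y$ occur in no bag of a selected node or of a child of one, so $U_y\cap B=\emptyset$. By (2), $N(U_y)$ is a subset of $B$ of size at most $2(k+1)$. This proves (i).

It also shows that the component of $v$ in $H\langle V(H)\setminus B\rangle$ is a component of $H\langle U_y\rangle$, with the same labels. As $y$ is not rich, this component has at most $h^a$ types of connected induced subgraphs. There are at most $h$ components, which proves (ii).

*Claim (iii).* Let $z_1,\dots,z_r$ be the rich nodes. The selected nodes form a tree under ancestry. Apart from the root, every node of this tree is rich or has at least two children in it. So there are at most $2r+1$ selected nodes, and
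$$|B|\le3(k+1)(2r+1). \tag{3}$$
This settles the case $r=0$. Let $r\ge1$ and write $W_j=U_{z_j}$.

The sets $W_j$ are pairwise disjoint, and no edge joins two of them. To see this, name two rich nodes so that $z_l$ is not a descendant of $z_j$. Then $W_j\cup N(W_j)\subseteq V_{z_j}$, whereas $W_l\cap V_{z_j}=\emptyset$. It follows that $S=\bigcup_jN(W_j)$ is disjoint from every $W_j$. By (2), $|S|\le3(k+1)r$.

For each $j$, choose a type of connected induced subgraph of $H\langle W_j\rangle$ and a set $Y_j\subseteq W_j$ that represents it. There are more than $h^{ar}$ ways to choose the types. In $H[S\cup Y_1\cup\dots\cup Y_r]$, mark the vertices of $S$ in a fixed order, followed by one vertex of each $Y_j$. The result is an $s$-marked subgraph with $s=|S|+r\le(3k+4)r$.

Its type determines all the chosen types. Deleting $S$ leaves exactly the components $Y_1,\dots,Y_r$, the marks tell them apart, and their edges to $S$ give their extended labels. Lemma 1 therefore yields
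$$h^{ar}\le c(H)\,h^{(9k+12)r}.$$
By the choice of $a$, we get $h^{6(k+1)r}\le c(H)^\delta$. Together with (3), this is (iii). □

The components left by $B$ are simple, but there may be many of them. Their multiplicities are again controlled by $c(H)$.

**Lemma 3.** *Let $H$ be connected with $h$ vertices, and let $B\subseteq V(H)$. If the component types of $H\langle V(H)\setminus B\rangle$ have multiplicities $m_1,\dots,m_q$, then*
$$\prod_{j=1}^q(m_j+1)\le2\,c(H)\,h^{3|B|}.$$

*Proof.* For $B=\emptyset$ the product is 2. Otherwise, for each vector with entries $0\le e_j\le m_j$, take the subgraph of $H$ induced by $B$ and by $e_j$ components of the $j$-th type for all $j$. Mark $B$ in a fixed order. Since $H$ is connected, each chosen component has a neighbor in $B$, so this is a $|B|$-marked subgraph. An isomorphism between two such subgraphs fixes $B$ pointwise and hence preserves extended labels. Different vectors therefore give different types, and Lemma 1 applies. □

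## 5 Deciding Pattern Matching in Polynomial Space

By Theorem 4, it remains to decide membership in the language of a grammar. The following result holds for every grammar of bounded width, whether or not it comes from a transaction graph.

**Theorem 6.** *Fix $k$, $w$, and $\varepsilon>0$. Given a grammar $\Gamma$ of width $w$ and a connected graph $H$ with $\mathrm{tw}(H)\le k$, of total size $n$, one can decide $H\in L(\Gamma)$ deterministically in time $c(H)^{1+\varepsilon}n^{O(1)}$ and space $n^{O(1)}$.*

The proof has three steps. We eliminate the set $B$, pass from graphs to words whose letters are component types, and count the letters.

For $B\subseteq V(H)$, let $H^B$ be the graph $H\langle V(H)\setminus B\rangle$ together with isolated vertices called *tokens*. There is one token for each vertex and each edge of $H[B]$, and each token has a new label of its own.

**Lemma 4.** *Fix $w$ and $d$, and suppose that each vertex of $H$ outside $B$ has at most $d$ neighbors in $B$. From $H$, $B$, and a grammar $\Gamma$ of width $w$, one can compute in polynomial time a grammar $\Gamma^B$ of width $w$ such that $H\in L(\Gamma)$ iff $H^B\in L(\Gamma^B)$.*

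*Proof.* The new grammar follows $\Gamma$ and guesses for each vertex a *role* in $B\cup\{*\}$. Its nonterminals are triples $(A,\rho,\pi)$ with the following meaning.

- $A$ is a nonterminal of $\Gamma$.
- $\rho(i)$ is the role of the next vertex to be created at port $i$, or $*$ if there is none.
- $\pi(i)$ is a set of at most $d$ pairs, each consisting of a vertex of $B$ and an edge label. If $\rho(i)=*$, it records the dangling edges to port $i$ from vertices with roles in $B$. Otherwise it is empty.

In the start symbol, all $\rho(i)$ are $*$ and all $\pi(i)$ are empty. A rule $A\to\bot$ is copied for every $\rho$, with empty $\pi$. A rule $A\to A'$ preserves $\rho$ and $\pi$. In a rule $A\to A'\oplus A''$, all three maps $\rho$ agree, and $\pi$ is the portwise union of $\pi'$ and $\pi''$.

A rule $A\to\mathrm{new}_{i,a,\eta}(A')$ gives rules that derive $(A,\rho,\pi)$ from $(A',\rho',\pi')$. We require $\pi(i)=\emptyset$ and $\rho(j)=\rho'(j)$ for $j\ne i$. Also $\pi(j)=\pi'(j)$ for $j\ne i$, except as stated below.

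*Case 1: $\rho'(i)=*$.* Create the vertex at port $i$ with the label
$$\bigl(a,\ \pi'(i)\cup\{(\rho(j),\eta(j)) : j\in\operatorname{dom}\eta,\ \rho(j)\in B\}\bigr).$$
Give it only those dangling edges of $\eta$ that lead to ports $j$ with $\rho(j)=*$.

*Case 2: $\rho'(i)=b\in B$.* Require $a=\lambda(b)$, and add the token of $b$ instead of the vertex. Treat each $j\in\operatorname{dom}\eta$ as follows. If $\rho(j)=*$, put $\pi(j)=\pi'(j)\cup\{(b,\eta(j))\}$. If $\rho(j)=b'\in B$, require $bb'$ to be an edge of $H$ labeled $\eta(j)$, and add its token.

Tokens are added with $\oplus$ and auxiliary nonterminals. Since $w$ and $d$ are fixed, $\Gamma^B$ has polynomial size.

Given a derivation of $H$ in $\Gamma$, let each $b\in B$ have role $b$ and all other vertices role $*$. Each $\pi(i)$ then lists edges from $B$ to a single vertex outside $B$, so it has at most $d$ elements. We obtain a derivation of $H^B$.

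Conversely, a derivation of $H^B$ projects to a derivation in $\Gamma$ of a $w$-graph $K$ whose vertices have roles. A dangling edge of $K$ would either remain dangling in $H^B$ or appear in $\pi$ at the start symbol, so there is none. The vertex tokens show that each role $b\in B$ occurs exactly once. The edge tokens show that these vertices induce $H[B]$. The vertices of role $*$ and the edges between them are those of $H\langle V(H)\setminus B\rangle$. Their extended labels record exactly their edges to the vertices with roles in $B$. Hence $K$ is isomorphic to $H$. □

**Lemma 5.** *Fix $k$ and $w$. Let $F$ be a graph with $\mathrm{tw}(F)\le k$ whose component types $\sigma_1,\dots,\sigma_q$ have multiplicities $m_1,\dots,m_q$, and let $\Gamma$ have width $w$. In time polynomial in $c(F)$ and in the sizes of $F$ and $\Gamma$, one can construct a context-free word grammar over $\{\sigma_1,\dots,\sigma_q\}$ with the following property: it generates a word with exactly $m_j$ occurrences of each $\sigma_j$ iff $F\in L(\Gamma)$.*

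*Proof.* A component of a $w$-graph is *open* if it has a dangling edge, and *closed* otherwise. Let $\mathrm{op}(K)$ be the union of the open components of $K$. No operation changes a closed component, and a $\mathrm{new}$ operation produces at most one further closed component. The word grammar will remember the open part and emit a letter for each closed component.

Let $\mathcal Q$ be the set of types of $w$-graphs obtained as follows. Take a disjoint union of at most $w$ connected induced subgraphs of $F$. Choose distinct vertices $u_i$ in it for some of the ports $i$. Delete these vertices, turning each edge from a remaining vertex to $u_i$ into a dangling edge to port $i$. Then
$$|\mathcal Q|\le(c(F)+1)^w\,(w|V(F)|+1)^w,$$
and Lemma 2 lets us compute $\mathcal Q$ within the time bound.

We claim that $\mathrm{op}(K)\in\mathcal Q$ for every $w$-graph $K$ occurring in a derivation of $F$. No operation adds an edge between existing vertices, so $K$ without its dangling edges is an induced subgraph of $F$. For each port $i$ with a dangling edge in $K$, let $u_i$ be the vertex that later absorbs these edges. The $u_i$ are distinct, and the edges of $F$ between $u_i$ and $K$ are exactly the dangling edges to port $i$. Each open component is adjacent to some $u_i$. So the vertices of $\mathrm{op}(K)$ and the $u_i$ induce a subgraph of $F$ with at most $w$ components, which proves the claim.

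The nonterminals of the word grammar are the pairs $(A,Q)$ with $Q\in\mathcal Q$. Its start symbol pairs that of $\Gamma$ with $\bot$. The four kinds of rules of $\Gamma$ become, respectively,
$$\begin{aligned}
(A,\bot)&\to\text{the empty word},\\
(A,Q)&\to(A',Q),\\
(A,Q'\oplus Q'')&\to(A',Q')\,(A'',Q''),\\
(A,\mathrm{op}(\mathrm{new}_{i,a,\eta}(Q')))&\to(A',Q')\,x.
\end{aligned}$$
Here $x$ is the type of the closed component of $\mathrm{new}_{i,a,\eta}(Q')$ if there is one, and the empty word otherwise. A rule is omitted if it needs an open part outside $\mathcal Q$ or a letter outside the alphabet. All graphs involved have tree-width at most $k+1$, so they can be compared by (T2), with dangling edges treated as parts of the vertex labels.

By induction, if $(A,Q)$ derives a word, then $A$ derives a $w$-graph with open part $Q$ whose closed components are the letters of that word. Conversely, the claim shows that every derivation of $F$ translates into a derivation of a word that lists the components of $F$. □

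The last step is a standard use of inclusion–exclusion [13, 15], in a form that exploits repeated letters.

**Lemma 6.** *Given a context-free word grammar over $\{\sigma_1,\dots,\sigma_q\}$ and positive integers $m_1,\dots,m_q$ in unary, one can decide whether some generated word has exactly $m_j$ occurrences of each $\sigma_j$. This takes polynomial space and time $\prod_j(m_j+1)$ times a polynomial.*

*Proof.* Convert the grammar to Chomsky normal form in polynomial time. Let $g$ be the number of its rules and $S$ its start symbol, and let $M=\sum_jm_j$. Define polynomials in $x_1,\dots,x_q$ by
$$f_{A,1}=\sum_{A\to\sigma_j}x_j,\qquad f_{A,\ell}=\sum_{A\to A'A''}\ \sum_{0<l<\ell}f_{A',l}\,f_{A'',\ell-l}\quad(2\le\ell\le M).$$
Then $f=f_{S,M}$ is homogeneous of degree $M$. The coefficient $\gamma$ of $x_1^{m_1}\cdots x_q^{m_q}$ in $f$ counts the parse trees of the words we seek.

There are at most $g^{2M}$ parse trees with $M$ leaves. At integer points with coordinates between $0$ and $M$, the recurrence therefore evaluates $f$ in polynomial time. Moreover,
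$$\gamma\prod_jm_j!=\sum_{b_1=0}^{m_1}\cdots\sum_{b_q=0}^{m_q}\ f(b_1,\dots,b_q)\prod_j(-1)^{m_j-b_j}\binom{m_j}{b_j}. \tag{4}$$
Indeed, $\sum_{b=0}^m(-1)^{m-b}\binom mb b^e$ equals $0$ for $0\le e<m$ and $m!$ for $e=m$. Every other monomial of degree $M$ has an exponent $e_j<m_j$ and so contributes nothing. We evaluate (4) one term at a time and test whether the sum is positive. □

*Proof of Theorem 6.* Let $h=|V(H)|$. If $h=1$, apply Lemmas 5 and 6 directly to $H$. Otherwise compute $B$ by Theorem 5 with $\delta=\varepsilon/(k+4)$. By part (i) of that theorem, Lemma 4 applies with $d=2(k+1)$ and reduces the question to $H^B\in L(\Gamma^B)$.

The graph $H^B$ has tree-width at most $k$, and by (T3) it has at most $(k+1)|B|$ tokens. By part (ii), $c(H^B)\le h^{a+1}+(k+1)h$. Lemma 5 thus produces a word grammar in polynomial time, and we apply Lemma 6 to it. Every step uses polynomial space.

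Each token has multiplicity one. By Lemma 3 and part (iii), the number of terms in (4) is at most
$$2^{(k+1)|B|}\cdot2\,c(H)\,h^{3|B|}\ \le\ 2\,c(H)\,h^{(k+4)|B|}\ \le\ 2\,h^{3(k+1)(k+4)}\,c(H)^{1+\varepsilon}.$$
This gives the time bound. □

Theorems 4 and 6 establish condition (iii) of Theorem 2 with $\alpha=1+\varepsilon$, and Theorem 3 follows.

## 6 Concluding Remarks

For bounded tree-width, the earlier patterns are needed only to pay for the time of a frequency test. They need not be stored. The argument is not tied to the six standard operators. By Theorems 2 and 6, it applies to every operator that satisfies conditions (i) and (ii) of Theorem 2 and whose matches in a transaction graph are generated by a grammar of bounded width computable in polynomial time.

We have not obtained polynomial delay together with polynomial space, and the proof of Theorem 1(i) shows what this would involve. Take $s=0$, $DB=\{G,H\}$, and $t=2$ there. The frequent stars then correspond to the pairs $(U,s')$ for which $U\subseteq[u]$ can be covered by $s'$ of the sets. Polynomial delay would list all these pairs in time $2^u(u+m)^{O(1)}$. We do not know how to do that in polynomial space.

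Two further questions remain. One is whether Theorem 3 extends, for induced subgraph isomorphism, to graphs of bounded clique-width, where deleting few vertices no longer splits a pattern. The other is how small the polynomials can be made. We have not optimized their degrees, and they are too large for direct use. Theorem 1(ii) indicates that the degree of the space bound must grow with $k$, but it leaves room for a practical algorithm for tree-width 2 or 3.
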